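# Sharp Error Rates for Neural ODEs without Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dupont, Doucet and Teh proved that a Neural ODE cannot separate a ball from a shell around it. We determine how close it can come, for this and every other arrangement of finitely many disjoint smooth compact classes in $\mathbb R^d$, $d\ge2$. Suppose the Lipschitz constant of the vector field integrates to at most $\Lambda$. Either the classes can be separated exactly for large $\Lambda$, or the least error is $e^{-2s\Lambda}$ up to constant factors, where the integer $s$ records how the classes are linked. For the ball and shell, $s=d-1$. On $N$ random samples, the training error follows the same law until $\Lambda$ is within a constant of $(\log N)/(2d)$, and then drops to zero.

## 1 Introduction

Neural ODEs (NODEs) compute features by following a learned vector field (Chen et al., 2018), and their expressive power has been studied from two sides. Dupont et al. (2019) proved that they cannot represent a function equal to $-1$ on a ball and $1$ on a surrounding shell. Related obstructions come from critical points (Kuehn et al., 2026) and linking numbers (Ren and Lim, 2026). On the other hand, for $d\ge2$ the errors can be confined to a set of arbitrarily small measure (Li et al., 2023; Ruiz-Balet and Zuazua, 2023). What topology imposes is therefore a price for accuracy. Dupont et al. observed this price experimentally, but to our knowledge it has not been determined, even for their example.

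We determine it here, measuring a flow by the time integral of the Lipschitz constant of its field. Our upper and lower bounds agree up to constant factors, for any number of classes linked in any way, and include the dependence on the margin. We also locate, to within an additive constant, the cost at which a NODE first fits a random training set.

## 2 Neural ODEs and their cost

Throughout, $d\ge2$. We write $c,C$ for positive constants that may change between occurrences, and $\asymp$ for equality up to such constants.

**Flows.** Let $f:\mathbb R^d\times[0,1]\to\mathbb R^d$ be continuous, and Lipschitz in its first argument uniformly in time. Its *flow map* is $\phi(x)=h(1)$, where
$$\frac{dh}{dt}=f(h(t),t),\qquad h(0)=x.$$
We say that $\phi$ has *cost* at most $\Lambda$ if it comes from a field with
$$\int_0^1\operatorname{Lip}f(\cdot,t)\,dt\le\Lambda .$$
This integral is unchanged by reparametrizing time. For a ReLU network it is at most the product of the spectral norms of the weight matrices.

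**Data.** The classes $A_1,\dots,A_m$ are disjoint compact $d$-dimensional regions with smooth boundary, not necessarily connected. A probability measure $\mu$ on their union is *spread* if each class satisfies one of two conditions:

- $\mu$ dominates a positive multiple of Lebesgue measure on $A_i$.
- $A_i$ is a thin closed tube around a closed smooth submanifold $M_i$, and $\mu$ dominates a positive multiple of the volume measure of $M_i$.

The second condition covers data on manifolds of lower dimension.

**Classification.** A NODE is a flow map followed by an affine map $\mathcal L:\mathbb R^d\to\mathbb R^m$. Its decision regions
$$R_i=\{h:\mathcal L_i(h)>\mathcal L_j(h)\text{ for all }j\ne i\}$$
are open, convex and disjoint. A point $x\in A_i$ is *classified with margin* $\beta\ge0$ if the closed ball of radius $\beta$ about $\phi(x)$ lies in $R_i$. Margin zero is ordinary correct classification. We study
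$$E_\mu(\Lambda,\beta)=\inf\ \mu\{x:\ x\text{ is not classified with margin }\beta\},$$
where the infimum is over all NODEs of cost at most $\Lambda$. We abbreviate $E_\mu(\Lambda,0)$ to $E_\mu(\Lambda)$.

## 3 A simple example in 2d

Take a disk and a surrounding annulus, with the uniform distribution. Our main theorem gives $E_\mu(\Lambda)\asymp e^{-2\Lambda}$. The following informal picture explains the factor $2$.

A flow of cost $\Lambda$ changes distances by a factor of at most $e^\Lambda$ in either direction. If the disk is classified correctly, each concentric circle in the annulus has to pass around it through the wrong half-plane. It does so to a depth of about $e^{-\Lambda}$ or more, because the classes cannot be brought closer than that. Pulling back by the flow gives a misclassified arc of length at least about $e^{-2\Lambda}$ on each circle.

Conversely, give up a slit of width $e^{-2\Lambda}$ across the annulus. A single field can widen the slit by $e^\Lambda$ while shrinking everything else by $e^{-\Lambda}$. The slit is then comparable in size to the disk, which can be moved out at bounded further cost.

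## 4 How well Neural ODEs can classify

In general, the exponent depends on how much must be cut away to pull the classes apart. Call compact sets $K_1,\dots,K_m$ *split* if they lie in the interiors of $m$ disjoint smoothly embedded closed $d$-balls, one set in each. A *polyhedron* is a finite union of simplices.

**Definition.** The *linking dimension* $s$ of the classes is the least $k$ for which there are polyhedra $P_i\subset\operatorname{int}A_i$ of dimension at most $k$ that are not split. If there is no such $k$, then $s=\infty$.

**Proposition 1.**

1. *Some NODE classifies every point correctly if and only if $s=\infty$. Otherwise $\lfloor d/2\rfloor\le s\le d-1$.*
2. *A ball and a concentric shell around it have $s=d-1$.*
3. *Thin tubes around two spheres with nonzero linking number, of dimensions $1\le k_1\le k_2$ with $k_1+k_2=d-1$, have $s=k_2$.*

The proof is in Appendix B. Parts 2 and 3 show that every value allowed by part 1 occurs. The definition also detects entanglement that linking numbers miss: thickenings of the Whitehead link and the Borromean rings in $\mathbb R^3$ have $s=1$.

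**Theorem 1.** *Let $s<\infty$ and let $\mu$ be spread. For all $\Lambda\ge0$ and $0\le\beta\le1$,*
$$c\,\big(e^{-2\Lambda}+\beta e^{-\Lambda}\big)^s\ \le\ E_\mu(\Lambda,\beta)\ \le\ C\,\big(e^{-2\Lambda}+\beta e^{-\Lambda}\big)^s .$$
*Here $c$ depends only on the classes and $\mu$. The upper bound holds for every probability measure on the classes, with $C$ depending only on the classes. It also holds when $f$ is required to be a ReLU network in $(h,t)$.*

Appendices C and D contain the proof. For the lower bound, every small translate of an unsplit family of $s$-dimensional polyhedra contains a point that is misclassified by a definite amount. The neighborhoods of these points add up to the stated volume. For the upper bound, we push most of the data towards the $(s-1)$-dimensional faces of a grid, which are split by the definition of $s$.

Now let $g=-1$ on $\{|x|\le r_1\}$ and $g=1$ on $\{r_2\le|x|\le r_3\}$, where $0<r_1<r_2<r_3$. Proposition 2 of Dupont et al. (2019) says that no NODE equals $g$ on these sets. Theorem 1 strengthens it as follows.

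**Corollary 1.** *Let $\mu$ be spread on the ball and shell, and let $1\le W\le\infty$. If $u=w\cdot\phi+w_0$, where $\phi$ has cost at most $\Lambda$ and $|w|\le W$, then*
$$\int(u-g)^2\,d\mu\ \ge\ c\,\big(e^{-2\Lambda}+e^{-\Lambda}/W\big)^{d-1}.$$
*If outputs are clipped to $[-1,1]$, the same bound holds and is attained up to a constant factor.*

### 4.1 Finite samples

A finite training set has no topological obstruction. Dupont et al. suggested that a NODE fits it by passing between the samples, and that this should be expensive. The next theorem makes this precise.

**Theorem 2.** *Let $s<\infty$, and let $\mu$ have a density bounded above and below by positive constants on the classes. Let $\mu_N$ be the empirical measure of $N$ independent samples, and put*
$$\Lambda_N=\frac{\log N}{2d}.$$
*With probability at least $1-C\exp(-cN^{1/d})$, both of the following hold:*
$$c\,e^{-2s\Lambda}\le E_{\mu_N}(\Lambda)\le C\,e^{-2s\Lambda}\quad\text{for all }0\le\Lambda\le\Lambda_N-C,$$
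$$E_{\mu_N}(\Lambda)=0\quad\text{for all }\Lambda\ge\Lambda_N+C.$$
*The constants depend only on the classes and $\mu$. The statement remains true for ReLU fields.*

The proof, in Appendix E, uses percolation. Below the threshold, the misclassified region contains long corridors wider than the typical gap between samples, and no such corridor can avoid them. Above it, the cuts are thin enough to be bent around every sample.

The position of the threshold is the same, up to a constant, for every kind of linking. Across a window of bounded width, the number of training mistakes falls from order $N^{1-s/d}$ to zero. By Theorem 1, the test error stays at least $cN^{-s/d}$ throughout this window. A generalization gap is therefore unavoidable for the cheapest NODEs that fit the data.

For adversarial samples, the threshold does depend on the linking.

**Proposition 2.** *If $s<\infty$, the cost needed to classify the worst set of $N$ points from the classes is $(\log N)/(2s)+O(1)$.*

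### 4.2 Number of steps

The same argument counts function evaluations for discretizations that stay invertible. Fix $0<\kappa<1$. A *step* is a map $x\mapsto x+F(x)$ with $\operatorname{Lip}F\le\kappa$. Examples are sufficiently short Euler steps and the blocks of an invertible ResNet (Behrmann et al., 2019).

**Proposition 3.** *Let $s<\infty$ and let $\mu$ be spread. The least classification error of $n$ steps followed by an affine map is*
$$\asymp\Big(\frac{1-\kappa}{1+\kappa}\Big)^{sn},$$
*with constants independent of $n$.*

Propositions 2 and 3 and Corollary 1 are proved in Appendix F.

## 5 Comparison with Augmented Neural ODEs

One extra coordinate removes all of these costs, by a construction of Zhang et al. (2020). Choose a Lipschitz function $G$ equal to $i$ on $A_i$. The field $(h,a)\mapsto(0,\varepsilon G(h))$ lifts $A_i\times\{0\}$ to height $\varepsilon i$ at cost $\varepsilon\operatorname{Lip}G$. An augmented model thus has zero error at any positive cost, and margin $1$ at a fixed cost. Without augmentation, error $\delta$ costs
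$$\frac1{2s}\log\frac1\delta+O(1).$$

### 5.1 Relation to other work

**Topological obstructions.** Olah (2014) related classification by narrow networks to unlinking by ambient isotopy, and our Lemma 2 is a form of that observation. Ren and Lim (2026) rule out perfect classification of manifolds with nonzero linking number. Kuehn et al. (2026) call the misclassified corridor the tunnel effect and trace it to the absence of critical points. Theorem 1 gives the least possible size of the misclassified set in the nested and linked cases alike.

**Constructive approximation.** Compressing grid cells and discarding the strips between them is a technique of Li et al. (2023) and Ruiz-Balet and Zuazua (2023), developed further by Álvarez-López et al. (2026). Ruiz-Balet and Zuazua also raise the problem of relating the cost of classification to the complexity of the data, with cost measured by norms of the controls. We discard only the places where $s$ strips meet, and open them at the optimal rate. Cheng et al. (2026) describe minimal flow time as a sub-Finsler distance. Logarithms of derivatives, which we use in Lemma 1(c), appear in their one-dimensional analysis and in that of Li et al.

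**Normalizing flows.** Cornish et al. (2020) show that mismatched topology forces the bi-Lipschitz constant of a generative flow to diverge. Verine et al. (2021) give lower bounds in total variation. These results concern density estimation, but share our use of Lipschitz bounds in both directions.

**Geometric and probabilistic tools.** Averaging over positions of a grid goes back to Federer and Fleming (1960). Lemma 6 is a continuum version of the Lipschitz percolation theorem of Dirr et al. (2010), and follows their idea of counting ascending paths.

## 6 Scope and Future Work

Our results describe the best possible flow. They do not show that training finds it, and we do not bound the size of the ReLU network. Proposition 3 does not cover solvers whose steps are long enough to lose invertibility.

Three questions remain open here. For squared loss without clipping, we prove only the lower bound. Our classes are a positive distance apart, and classes that touch may behave differently. Finally, Theorem 2 is proved only for full-dimensional data.

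## 7 Conclusion

The failure of NODEs on a ball and shell is one case of a general law. Whenever disjoint smooth classes cannot be separated, the optimal error has order $e^{-2s\Lambda}$, where $s$ is their linking dimension. Fitting $N$ random samples costs $(\log N)/(2d)+O(1)$, whereas the cost for an augmented model does not grow with $N$.

## References

- A. Álvarez-López, L. Liverani, E. Zuazua. Constructive interpolation and generalization rates for neural ODEs: a control perspective. arXiv:2606.00469, 2026.
- R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.
- J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, J.-H. Jacobsen. Invertible residual networks. ICML, 2019.
- R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. NeurIPS, 2018.
- J. Cheng, Q. Li, T. Lin, Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.
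- R. Cornish, A. Caterini, G. Deligiannidis, A. Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. ICML, 2020.
- N. Dirr, P. Dondl, G. Grimmett, A. Holroyd, M. Scheutzow. Lipschitz percolation. Electron. Commun. Probab. 15:14–21, 2010.
- E. Dupont, A. Doucet, Y. W. Teh. Augmented Neural ODEs. NeurIPS, 2019.
- H. Federer, W. Fleming. Normal and integral currents. Ann. of Math. 72, 1960.
- C. Kuehn, S.-V. Kuntz, T. Wöhrer. Universal approximation constraints of narrow ResNets: the tunnel effect. arXiv:2603.28591, 2026.
- Q. Li, T. Lin, Z. Shen. Deep learning via dynamical systems: an approximation perspective. J. Eur. Math. Soc. 25, 2023.
- C. Olah. Neural networks, manifolds, and topology. Blog post, 2014.
- J. Ren, L.-H. Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.
- D. Ruiz-Balet, E. Zuazua. Neural ODE control for classification, approximation, and transport. SIAM Review 65, 2023.
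- A. Verine, B. Negrevergne, F. Rossi, Y. Chevaleyre. On the expressivity of bi-Lipschitz normalizing flows. arXiv:2107.07232, 2021.
- H. Zhang, X. Gao, J. Unterman, T. Arodz. Approximation capabilities of Neural ODEs and invertible residual networks. ICML, 2020.

## A Preliminaries for the proofs

We write $U_r(S)$ for the open $r$-neighborhood of a set $S$, and $\Delta>0$ for the least distance between two different classes.

### A.1 Flow maps

**Lemma 1.**

(a) *If $\phi$ has cost at most $\Lambda$, then $e^{-\Lambda}|x-y|\le|\phi(x)-\phi(y)|\le e^\Lambda|x-y|$.*

(b) *Costs add under composition. Translations have cost zero. Inversion and the rescaling $\phi\mapsto\lambda\phi(\cdot/\lambda)$, $\lambda>0$, preserve cost.*

(c) *Let $\sigma:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with $\sigma(0)=0$ and slopes in $[e^{-\Lambda},e^\Lambda]$. Applying $\sigma$ to every coordinate is a flow map of cost at most $\Lambda$.*

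(d) *If $\operatorname{Lip}F\le\kappa<1$, then $\mathrm{id}+F$ is a flow map of cost at most $\kappa/(1-\kappa)$.*

(e) *On a compact set, a flow map of cost at most $\Lambda$ is a uniform limit of flow maps of smooth fields, and also of ReLU fields, of cost at most $\Lambda+1$.*

*Proof.* Part (a) is Gronwall's inequality, applied forwards and backwards in time.

*Part (b).* To compose, run the fields in turn, reparametrizing time so that they vanish at the junction. For the other claims, use a constant field, $-f(h,1-t)$, and $\lambda f(h/\lambda,t)$.

*Part (c).* Put $\sigma_t(x)=\int_0^x\sigma'(v)^t\,dv$, so that $\sigma_0=\mathrm{id}$ and $\sigma_1=\sigma$. Since $|\log\sigma'|\le\Lambda$,
$$|\partial_t\sigma_t(x)-\partial_t\sigma_t(y)|\le\Lambda\,|\sigma_t(x)-\sigma_t(y)|.$$
Thus the field $(\partial_t\sigma_t)\circ\sigma_t^{-1}$, which generates $\sigma_t$, is $\Lambda$-Lipschitz. So is its coordinatewise extension to $\mathbb R^d$.

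*Part (d).* By the contraction principle, $\psi_t=\mathrm{id}+tF$ is invertible with $\operatorname{Lip}\psi_t^{-1}\le1/(1-\kappa)$. Use the field $F\circ\psi_t^{-1}$.

*Part (e).* Reparametrize so that $f$ vanishes near $t=0$ and $t=1$, and mollify in $(h,t)$. This does not increase the cost, and the flows converge uniformly on compact sets by Gronwall's inequality.

For a smooth field, choose a cube $Q$ whose interior contains all trajectories from the compact set. Interpolate the field linearly on a fine uniform triangulation of $Q\times[0,1]$. The interpolants and their first derivatives converge uniformly, so their Lipschitz constants on $Q$ exceed $\operatorname{Lip}f(\cdot,t)$ by $o(1)$, uniformly in $t$. Extend each interpolant by clipping its arguments to $Q\times[0,1]$, which does not increase these constants. The flows again converge. Each extension is continuous and piecewise affine with finitely many pieces, and every such function is a ReLU network (Arora et al., 2018). ∎

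### A.2 Split sets

**Lemma 2.** *Compact sets $K_1,\dots,K_m$ are split if and only if some NODE has $\phi(K_i)\subset R_i$ for all $i$.*

*Proof.* Suppose $K_i\subset\operatorname{int}D_i$ for disjoint smooth balls $D_i$. Identify $\operatorname{int}D_i$ with $\mathbb R^d$, and let $q_i$ correspond to the origin. The radial contraction field, cut off outside a large compact set, brings $K_i$ as close to $q_i$ as we wish. Add these fields, and take $\mathcal L_i(h)=2q_i\cdot h-|q_i|^2$, for which $q_i\in R_i$.

Conversely, by Lemma 1(e) we may assume that $\phi$ is a smooth diffeomorphism. A nonempty open convex set is diffeomorphic to $\mathbb R^d$, so each nonempty $\phi(K_i)$ lies in the interior of a smooth ball inside $R_i$. Pull these balls back by $\phi$. Empty sets $K_i$ can be assigned balls elsewhere. ∎

By Lemmas 1(b) and 2, a family is split if and only if its image under a flow map is split. By definition, a split family has split neighborhoods.

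### A.3 A grid inside the classes

Flowing along a smooth field that points inwards on each $\partial A_i$ gives a flow map $\theta$ with $\theta(A_i)\subset\operatorname{int}A_i$. Fix $b>0$ so small that every point within sup-distance $2b$ of $\theta(A_i)$ lies in $\operatorname{int}A_i$.

Let $\mathcal Q_i$ be the set of closed cubes of the lattice $b\mathbb Z^d$ contained in $\operatorname{int}A_i$, and let $G_i^k$ be the union of their $k$-dimensional faces. Every point within sup-distance $b$ of $\theta(A_i)$ lies in a cube of $\mathcal Q_i$.

## B Proof of Proposition 1

We use the following observation of Dupont et al. (2019). If $Q$ is compact, $\phi$ is a homeomorphism of $\mathbb R^d$ and $R$ is convex, then
$$\phi(\partial Q)\subset R\quad\Longrightarrow\quad\phi(Q)\subset R.\tag{1}$$
Indeed, every point of $\phi(Q)$ lies on a segment with endpoints in $\partial\phi(Q)=\phi(\partial Q)$.

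*Part 1.* If some NODE is correct everywhere, Lemma 2 gives $s=\infty$. If $s>d-1$, the sets $G_i^{d-1}$ are split, so some NODE has $\phi(G_i^{d-1})\subset R_i$. By (1), $\phi$ maps every cube of $\mathcal Q_i$ into $R_i$. Hence $\phi\circ\theta$ is correct everywhere. This proves the equivalence, and that a finite $s$ is at most $d-1$.

Now let $P_i\subset\operatorname{int}A_i$ be polyhedra of dimension at most $k<\lfloor d/2\rfloor$. For $i\neq j$, the cone
$$\{t(x-y):t>0,\ x\in P_j,\ y\in P_i\}$$
has dimension at most $2k+1<d$, and so has measure zero. Choose distinct vectors $v_1,\dots,v_m$ such that each $v_i-v_j$ avoids the corresponding cone. The sets $P_i+tv_i$ are then disjoint for all $t\ge0$, and lie in disjoint round balls for large $t$. On a bounded time interval, this motion is generated by $\sum_i\chi_i(h-tv_i)v_i$, where $\chi_i$ is a smooth cutoff equal to $1$ on $P_i$ and supported close to it. So the $P_i$ are split, and $s\ge\lfloor d/2\rfloor$.

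*Part 2.* Applying (1) to the ball bounded by the inner boundary of the shell shows that $s<\infty$.

Let $P_2$ be a polyhedron of dimension at most $d-2$ in the shell. The cone over it has measure zero, so it misses some ray from the center. Shrink the inner ball, using a field supported in the hole of the shell, until its radius is less than half the distance from the ray to $P_2$. Then slide it far out along the ray. This flow fixes $P_2$ and shows that $P_2$ and the ball are split. Hence $s=d-1$.

*Part 3.* Let $M_1,M_2$ be the spheres. Close piecewise linear approximations of their embeddings have the same linking number. If their images lay in disjoint balls, they could be contracted there, and the linking number would vanish. Thus $s\le k_2$.

Let $P_2\subset\operatorname{int}A_2$ have dimension less than $k_2$. Its image under the Lipschitz projection of the tube onto $M_2$ misses a point. So $P_2$ lies in the open tube over a punctured sphere, which is diffeomorphic to $\mathbb R^d$. As in Lemma 2, a field supported there contracts $P_2$ into an arbitrarily small ball about a fixed point. The complement of $A_1$ is connected, because $M_1$ has codimension at least $2$. We can therefore slide this ball far away while fixing $A_1$. Hence $A_1$ and $P_2$ are split, and $s\ge k_2$. ∎

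## C Proof of the lower bound in Theorem 1

Fix a NODE of cost at most $\Lambda$ and put $\eta=\Delta e^{-\Lambda}/4$. Call $x\in A_i$ *deep* if $\operatorname{dist}(\phi(x),R_i)\ge\eta$, where the distance to the empty set is infinite. By Lemma 1(a),
$$x\in A_i\text{ deep},\quad x'\in A_i,\quad |x'-x|<(\eta+\beta)e^{-\Lambda}\quad\Longrightarrow\quad x'\text{ is not classified with margin }\beta.\tag{2}$$
Indeed, the closed $\beta$-ball about $\phi(x')$ then contains a point at distance less than $\eta$ from $\phi(x)$.

**Lemma 3.** *If compact sets $K_i\subset A_i$ are not split, one of them contains a deep point.*

*Proof.* Suppose none does. The sets $Y_i=\phi(K_i)$ are at mutual distance at least $4\eta$, and every point of $Y_i$ is at distance less than $\eta$ from a point of $R_i$. By compactness, finitely many points of $R_i$ suffice for this. Let $D_i\subset R_i$ be their convex hull, and let $p_i$ be the nearest-point projection onto $D_i$, which is $1$-Lipschitz. We omit indices with $K_i$ empty.

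Choose a Lipschitz function $\chi_i$ equal to $1$ on $U_\eta(Y_i)$ and $0$ outside $U_{2\eta}(Y_i)$. Consider the Lipschitz field
$$v(y)=\sum_i\chi_i(y)\big(p_i(y)-y\big).$$
For $y\in Y_i$, the segment from $y$ to $p_i(y)$ lies in $U_\eta(Y_i)$, and $p_i$ is constant on it. So the trajectory of $y$ is
$$p_i(y)+e^{-t}\big(y-p_i(y)\big).$$
Since $D_i$ is compact and $R_i$ is open, each $Y_i$ is carried into $R_i$ after a finite time. Composing this flow with $\phi$, Lemma 2 shows that the $K_i$ are split, a contradiction. ∎

Independently of the NODE, fix unsplit polyhedra $P_i\subset\operatorname{int}A_i$ of dimension at most $s$, and let $P=\bigcup_iP_i$. Fix $0<\delta\le1$ such that the closed $3\delta$-neighborhood of $P_i$ lies in $\operatorname{int}A_i$.

**Lemma 4.** *If a set $S$ meets $P+z$ for every $|z|\le\delta$, then $\operatorname{vol}U_r(S)\ge c\,r^s$ for $0<r\le1$, where $c$ depends only on $P$ and $\delta$.*

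*Proof.* Cover $P$ by at most $Cr^{-s}$ open balls of radius $r$, with centers $x_j$. For each $|z|\le\delta$, some $x_j+z$ lies in $U_r(S)$. So the translates $U_r(S)-x_j$ cover the ball of radius $\delta$. Compare volumes. ∎

Let $\pi_i:A_i\to A_i$ be the identity if class $i$ satisfies the first condition in the definition of spread, and the tube projection onto $M_i$ otherwise. These maps have a common Lipschitz constant $\ell$, and
$$\mu(B)\ge c\operatorname{vol}\pi_i^{-1}(B)\quad\text{for every Borel set }B\subset A_i.\tag{3}$$

For $|z|\le\delta$, the family $\pi_i(P_i+z)$ is not split. To see this, note that the fields $\pi_i(x)-x$, cut off near $\partial A_i$, carry the unsplit family $P_i+z$ into arbitrarily small neighborhoods of these sets. By Lemma 3, the set
$$S=\bigcup_i\{x:\operatorname{dist}(x,P_i)\le\delta,\ \pi_i(x)\text{ is deep}\}\tag{4}$$
therefore meets every $P+z$.

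Put $r=\min\{\delta,(\eta+\beta)e^{-\Lambda}/\ell\}$. Every point of $U_r(S)$ lies in some $A_i$, and by (2) its image under $\pi_i$ is not classified with margin $\beta$. By (3) and Lemma 4, the error is at least $cr^s$. Since $\beta\le1$ and $\Lambda\ge0$, we have $r\ge c(e^{-2\Lambda}+\beta e^{-\Lambda})$. ∎

## D Proof of the upper bound in Theorem 1

We use the grid of Appendix A.3. Call $y\in\mathbb R^d$ *$\rho$-clear* if fewer than $s$ of its coordinates are at distance less than $\rho$ from $b(\mathbb Z+\frac12)$. Recall that $s\ge1$ by Proposition 1.

**Lemma 5.** *There are $0<\beta_0\le1$ and $C$, depending only on the classes, with the following property. For every $0<\rho\le b/4$ and $\lambda>0$, there is a NODE of cost at most*
$$C+\max\{\log(1/\lambda),\ \log(\lambda/\rho)\}$$
*that assigns label $i$, with margin $\lambda\beta_0$, to every $\rho$-clear point within sup-distance $b$ of $\theta(A_i)$.*

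*Proof.* By the definition of $s$, the sets $G_i^{s-1}$ are split. Lemma 2 gives a fixed flow map $\Phi$ and regions $R_i$ with $\Phi(G_i^{s-1})\subset R_i$. By compactness, there are $0<\gamma\le b/4$ and $0<\beta_0\le1$ such that this NODE assigns label $i$, with margin $\beta_0$, to all points within sup-distance $\gamma$ of $G_i^{s-1}$.

Define $\sigma:\mathbb R\to\mathbb R$ by linear interpolation between the values
$$\sigma(0)=0,\qquad\sigma(\tfrac b2-\rho)=\gamma,\qquad\sigma(\tfrac b2+\rho)=b-\gamma,\qquad\sigma(b)=b,$$
and by $\sigma(x+b)=\sigma(x)+b$. Its slopes lie in $[2\gamma/b,\ b/(2\rho)]$. Applied coordinatewise, it maps each lattice cube onto itself.

Let $y$ be $\rho$-clear and within sup-distance $b$ of $\theta(A_i)$. Then $y$ and $\sigma(y)$ lie in a cube of $\mathcal Q_i$. At least $d-s+1$ coordinates of $\sigma(y)$ are within $\gamma$ of $b\mathbb Z$. Rounding these coordinates gives a point of $G_i^{s-1}$. Thus the closed $\beta_0$-ball about $\Phi(\sigma(y))$ lies in $R_i$.

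We use the regions $\lambda R_i$ and the map
$$\lambda\,\Phi\circ\sigma=\big[\lambda\Phi(\cdot/\lambda)\big]\circ[\lambda\sigma].\tag{5}$$
The margin becomes $\lambda\beta_0$. By Lemma 1(b), the first factor has the same cost as $\Phi$. The second has slopes in $[2\gamma\lambda/b,\ b\lambda/(2\rho)]$, so Lemma 1(c) gives the stated cost. ∎

Given $\Lambda\ge0$ and $\beta\in[0,1]$, choose
$$\lambda=\frac{e^{-\Lambda}+\beta}{\beta_0},\qquad \rho=\frac b8\big(e^{-2\Lambda}+\beta e^{-\Lambda}\big)\le\frac b4 .$$
Lemma 5 gives cost at most $\Lambda+C$ and margin $e^{-\Lambda}+\beta>\beta$.

Let $\mu$ be any probability measure on the classes, and let $z$ be uniform in $[0,b]^d$. For each $x$, the point $\theta(x)+z$ fails to be $\rho$-clear with probability at most $\binom ds(2\rho/b)^s$. By Fubini's theorem, for some $z$ the set of such $x$ has $\mu$-measure at most this number. Precomposing with $x\mapsto\theta(x)+z$ adds a fixed cost, so
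$$E_\mu(\Lambda+C_0,\beta)\le C\big(e^{-2\Lambda}+\beta e^{-\Lambda}\big)^s .$$
The margin obtained is strictly larger than $\beta$. By Lemma 1(e), the same bound therefore holds for ReLU fields after increasing $C_0$ by $1$.

For $\Lambda\ge C_0$, replace $\Lambda$ by $\Lambda-C_0$, which changes the right side by a bounded factor. For $\Lambda<C_0$, use $E_\mu\le1$. ∎

## E Proof of Theorem 2

The bound $E_{\mu_N}(\Lambda)\le Ce^{-2s\Lambda}$ is Theorem 1 applied to $\mu_N$. It remains to prove the lower bound below the threshold and exact fitting above it.

### E.1 Below the threshold

Let $p_->0$ be a lower bound for the density. Fix $B$ with $9^de^{-p_-B/8}\le\frac12$, and put
$$\tau=(B/N)^{1/d},\qquad n_0=\delta/(\tau\sqrt d).$$
Consider the closed cubes of the lattice $\tau\mathbb Z^d$ that lie inside a class. There are at most $CN$ of them. Call two of them adjacent if they intersect.

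*Large connected families contain many samples.* A connected family of $n$ cubes is traced out by a walk of $2n-2$ steps around a spanning tree. So there are at most $CN\,9^{dn}$ such families. The number of samples in the union of a given family is binomial, with mean at least $p_-Bn$. By the Chernoff bound, it is less than $p_-Bn/2$ with probability at most $e^{-p_-Bn/8}$.

Sum over $n\ge n_0$. Outside an event of probability $CN2^{-n_0}\le C\exp(-cN^{1/d})$,
$$\mu_N(V)\ge\tfrac12\,p_-\operatorname{vol}V\tag{6}$$
whenever $V$ is the union of a connected family of at least $n_0$ cubes. Assume (6) from now on. This event does not depend on $\Lambda$ or on the NODE.

*The errors contain large connected families.* Take any NODE of cost at most $\Lambda$, where $0\le\Lambda\le\Lambda_N-C$. Use the notation of Appendix C, with $\beta=0$ and every $\pi_i$ the identity. Then
$$r=\min\{\delta,\Delta e^{-2\Lambda}/4\}\ge ce^{-2\Lambda}.$$
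If $C$ is large enough, this gives $\tau\sqrt d\le r/2$.

Let $x\in A_i$ belong to the set $S$ in (4). Consider the ray from $\phi(x)$ pointing away from its nearest point in $\overline{R_i}$, or any ray if $R_i$ is empty. By convexity, the distance to $R_i$ does not decrease along it. Its preimage under $\phi$ is an unbounded path from $x$. Stop this path when it first reaches distance $\delta$ from $x$, and call it $\Gamma_x$. It consists of deep points within distance $2\delta$ of $P_i$.

A lattice cube meeting $U_{r/2}(\Gamma_x)$ lies in $U_r(\Gamma_x)\subset A_i$, so by (2) it is entirely misclassified. These cubes form a connected family. It has at least $n_0$ members, because $\Gamma_x$ has diameter at least $\delta$.

Take the union of these families over all $x\in S$. Each of its connected components has at least $n_0$ cubes, and together they cover $U_{r/2}(S)$. Summing (6) over the components and applying Lemma 4, the training error is at least
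$$\tfrac12\,p_-\operatorname{vol}U_{r/2}(S)\ge c\,e^{-2s\Lambda}.$$

### E.2 Above the threshold

Let $Y_1,\dots,Y_N$ be the images of the samples under $\theta$. They are independent, with a common bounded density of bounded support. Put $\alpha=1/(2\sqrt d)$.

**Lemma 6.** *There is $0<c_0\le b/8$ such that the following holds for $\rho=c_0N^{-1/d}$ and each coordinate $k$. With probability at least $1-C\exp(-cN^{1/d})$, there is an $\alpha$-Lipschitz function $\xi:\mathbb R^d\to[0,b/4]$ with*
$$\operatorname{dist}\big(Y_{j,k}-\xi(Y_j),\ b(\mathbb Z+\tfrac12)\big)\ge\rho\quad\text{for all }j.$$

*Proof.* Let $y(x)\in[-b/2,b/2)$ be the representative of $x_k-b/2$ modulo $b$, and write $y_j=y(Y_j)$.

Start with $\xi=0$. While some index $j$ has $|y_j-\xi(Y_j)|<\rho$, *activate* the least such index by replacing $\xi$ with
$$\max\{\xi,\ y_j+\rho-\alpha|\cdot-Y_j|\}.$$
From then on $\xi(Y_j)\ge y_j+\rho$, so no index is activated twice. The process ends with a nonnegative $\alpha$-Lipschitz function satisfying $|y_j-\xi(Y_j)|\ge\rho$ for all $j$.

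If $\xi\le b/4$, then $y_j-\xi(Y_j)\in[-3b/4,b/2)$ is also at distance at least $\rho$ from every nonzero multiple of $b$, and we are done. It remains to bound the probability that $\max\xi>b/4$.

Just before $j$ is activated, $\xi(Y_j)$ is either zero or the value of the cone added for an earlier index $i$. In the first case $|y_j|<\rho$. In the second,
$$0<y_j-y_i+\alpha|Y_j-Y_i|<2\rho.\tag{7}$$
Call a sequence of distinct indices $j_0,\dots,j_n$ a *chain* if $|y_{j_0}|<\rho$ and each consecutive pair $(i,j)$ satisfies (7). Every activated index ends a chain. Put
$$Z=\sum_{\text{chains}}\exp(y_{j_n}/\rho).$$

Condition on $Y_i$, and integrate over $Y_j$ along lines parallel to the $k$-th axis. On such a line, $y(x)+\alpha|x-Y_i|$ increases at rate at least $1/2$ between the jumps of $y$. The support meets a bounded number of periods, so within the support (7) holds on a set of length at most $C\rho$. On this set,
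$$e^{(y_j-y_i)/\rho}\le e^{2-\alpha|v|/\rho},$$
where $v\in\mathbb R^{d-1}$ is the component of $Y_j-Y_i$ orthogonal to the line. Hence
$$\mathbb E\big[\mathbf 1_{(7)}\,e^{(y_j-y_i)/\rho}\,\big|\,Y_i\big]\le C\rho\int_{\mathbb R^{d-1}}e^{-\alpha|v|/\rho}\,dv=C_1\rho^d,$$
with $C_1$ independent of $\rho$ and $N$.

Choose $c_0$ so that $NC_1\rho^d=C_1c_0^d\le1/2$. The indices of a chain are distinct, so we may integrate them out in reverse order. This gives
$$\mathbb EZ\le\sum_{n\ge0}N^{n+1}\,e\,(C_1\rho^d)^n\le2eN.$$
If $\max\xi>b/4$, some activated index has $y_j>b/4-\rho\ge b/8$, and so $Z\ge e^{b/(8\rho)}$. By Markov's inequality, this has probability at most $2eNe^{-b/(8\rho)}\le C\exp(-cN^{1/d})$. ∎

Apply Lemma 6 to all $d$ coordinates, and put $\psi=\mathrm{id}-(\xi_1,\dots,\xi_d)$. The subtracted map is $\frac12$-Lipschitz, so $\psi$ has cost at most $1$ by Lemma 1(d). Every $\psi(Y_j)$ is $\rho$-clear and within sup-distance $b/4$ of $Y_j$.

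Now take the NODE of Lemma 5 with $\lambda=\sqrt\rho$, and precompose it with $\psi\circ\theta$. It classifies all samples correctly at cost at most
$$C+\tfrac12\log(1/\rho)\le\Lambda_N+C'.$$
Lemma 1(e) gives a ReLU field that does the same, at extra cost at most $1$. ∎

## F Proofs of the remaining statements

**Corollary 1.** Use the scores $(-u,u)$, and recall that $s=d-1$. Put $\beta=1/(2W)$, which is zero if $W=\infty$. A point not classified with margin $\beta$ has $gu\le|w|\beta\le1/2$. Its squared error is at least $1/4$, with or without clipping. Theorem 1 gives the lower bound.

For the upper bound we may assume $W\le e^\Lambda$, since a larger $W$ changes the claimed rate by a bounded factor. The clipped loss is at most $4$, so we may also assume $\Lambda\ge C_0$. Take the NODE of Appendix D with $\beta=1/W$. Both its regions are nonempty, so $w\ne0$, and we can rescale the readout to have $|w|=W$. Points classified with margin $\beta$ then have $gu\ge1$ and zero clipped loss. The total clipped loss is at most four times the measure of the other points. ∎

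**Proposition 2.** Apply the upper bound of Theorem 1 to the uniform measure on any $N$ points. At cost $(\log N)/(2s)+C$, the error is less than $1/N$, and hence zero.

Conversely, for large $N$, choose $N$ points of $P$ such that every point of each $P_i$ is within $CN^{-1/s}$ of a chosen point of $P_i$. By Lemma 3, $P$ contains a deep point. By (2), all chosen points can be correct only if $\Delta e^{-2\Lambda}/4\le CN^{-1/s}$. This gives $\Lambda\ge(\log N)/(2s)-C$. ∎

**Proposition 3.** Put $q=(1-\kappa)/(1+\kappa)$. A composition of $n$ steps is a flow map by Lemma 1(b,d), and it multiplies distances by factors between $(1-\kappa)^n$ and $(1+\kappa)^n$. Appendix C uses the cost only through these two distance bounds. Taking $\eta=\Delta(1-\kappa)^n/4$ there, the radius in (2) becomes $\Delta q^n/4$. The error is therefore at least $cq^{sn}$.

For the upper bound, let $n$ be large and use the construction of Appendix D with
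$$\rho=\frac{b^2}{4\gamma}\,q^n,\qquad\lambda=\frac b{2\gamma}(1-\kappa)^n.$$
Its error is at most $Cq^{sn}$. The factor $\lambda\sigma$ in (5) has slopes in $[(1-\kappa)^n,(1+\kappa)^n]$. Cutting the path of Lemma 1(c) at the times $j/n$ writes it as $n$ coordinatewise maps with slopes in $[1-\kappa,1+\kappa]$. Each of these is a step.

The other factors have cost bounded independently of $n$. By Gronwall's inequality, a flow map $\phi$ of cost at most $\log(1+\kappa)$ satisfies $\operatorname{Lip}(\phi-\mathrm{id})\le\kappa$. So these factors split into a bounded number of further steps, which changes the estimate only by a constant factor. Bounded values of $n$ are absorbed into the constant. ∎
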